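# When is a minimum distance classification rule better than guessing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is to be assigned to one of $k$ normal groups of dimension $p$, with unknown means and a common unknown covariance matrix. We ask whether choosing the nearest sample mean can be less accurate than guessing. It cannot if the distances use one matrix computed from the pooled sample covariance, such as its inverse or its Moore–Penrose inverse: the accuracy, averaged equally over the groups, is at least $1/k$ for all dimensions and sample sizes. More precisely, the closed convex hull of the possible matrices of classification probabilities is Edmonds' branching polytope. If each group instead uses the Moore–Penrose inverse of its own sample covariance, based on $N\geqslant2$ observations, the bound $1/k$ holds for all $k$ and all parameters if and only if $N>p$. For $N\leqslant p$, the infimum over $k$ and the parameters of the ratio of the accuracy to $1/k$ is $N^{-N/2}e^{O(N)}$.

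*AMS subject classification:* primary 62H30; secondary 60E15

*Keywords:* Branching polytope; Coupling; Misclassification error; Moore–Penrose inverse; Multivariate normal; Singular Wishart

## 1. Introduction

Let $\Pi_1,\dots,\Pi_k$, $k\geqslant2$, be $p$-variate normal groups with unknown means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$. Except in Section 3.3, they share an unknown positive definite covariance matrix $\Sigma$. We have a sample $\boldsymbol x_{j1},\dots,\boldsymbol x_{jN_j}$ from each $\Pi_j$, and a further vector $\boldsymbol x_0$ from one of the groups is to be classified. All these vectors are independent. Put $n=\sum_jN_j-k$ and

$$\bar{\boldsymbol x}_j=\frac1{N_j}\sum_{s=1}^{N_j}\boldsymbol x_{js},\qquad (N_j-1)S_j=\sum_{s=1}^{N_j}(\boldsymbol x_{js}-\bar{\boldsymbol x}_j)(\boldsymbol x_{js}-\bar{\boldsymbol x}_j)',\qquad nS=\sum_{j=1}^k(N_j-1)S_j.\tag{1.1}$$

A minimum distance rule assigns $\boldsymbol x_0$ to the group with the smallest squared distance $D_j$. We call the rule *pooled* if

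$$D_j=w_j(\boldsymbol x_0-\bar{\boldsymbol x}_j)'A(\boldsymbol x_0-\bar{\boldsymbol x}_j),\tag{1.2}$$

where the $w_j$ are positive constants and $A=A(S)$ is a nonzero positive semidefinite matrix depending measurably on $S$. The usual weights are $w_j=1$ and $w_j=(1+N_j^{-1})^{-1}$. The choice $A=S^{-1}$ gives classical discriminant analysis, $A=I_p$ gives the rule of Saranadasa [8], and the inverse of the diagonal of $S$ gives a rule studied by Dudoit et al. [5]. For $n<p$, Srivastava [10] proposed the Moore–Penrose inverse $A=S^+$, and also its truncation to the largest eigenvalues of $S$. With unequal covariances in mind, he further proposed the *separate* rule

$$D_j=(1+N_j^{-1})^{-1}(\boldsymbol x_0-\bar{\boldsymbol x}_j)'S_j^+(\boldsymbol x_0-\bar{\boldsymbol x}_j).\tag{1.3}$$

With probabilities taken over both the samples and $\boldsymbol x_0$, let

$$e_{ij}=P\{\boldsymbol x_0\text{ is assigned to }\Pi_j\mid\boldsymbol x_0\in\Pi_i\},\qquad t=\sum_{i=1}^ke_{ii}.\tag{1.4}$$

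The average accuracy is $t/k$, and every rule that ignores the data has $t=1$. As noted in [10], there is no formula for the errors of the Moore–Penrose rule with several groups. We ask whether these rules at least satisfy $t\geqslant1$.

For two groups, exact results go back to Das Gupta [3,4]. In [4] he showed, for a class of rules using $\Sigma^{-1}$ or $S^{-1}$, that the probabilities of correct classification increase with the Mahalanobis distance. Recently, Bleakley and Ramdas [2, Corollary 2.2] showed that the Euclidean rule beats guessing for two normal groups with any common covariance and one observation from each. High dimensional approximations to the two-group errors are given in [8,10,12]. For several groups and known $\Sigma$, Ellison [7] proved admissibility, which does not by itself give a comparison with guessing. The comparison matters in applications: the approach of Allefeld et al. [1] to population inference in brain imaging rests on the premise that a true accuracy cannot be below chance.

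The arguments of [2,4] concern a single bilinear form and treat each error separately. When $k\geqslant3$, the corresponding bound $e_{ii}\geqslant1/k$ is false. For instance, with three close collinear means and very large equal samples, the middle group is almost never chosen. We know of no earlier proof of $t\geqslant1$ for $k\geqslant3$, even for $A=S^{-1}$.

We prove this inequality for every pooled rule by putting the $k$ hypotheses about $\boldsymbol x_0$ on one probability space. The construction rounds the means to a randomly shifted lattice. This device is the layered multishift coupler of Wilson [13], and it is closely related to dithered quantization [9]. We use it to show that the misclassifications can be coupled so that they never form a cycle.

Section 2 gives the resulting inequalities and shows that they imply every linear inequality valid for all pooled rules. Section 3 shows that the separate rule can be far worse than guessing when the $S_j$ are singular, even with a common $\Sigma$. Three lemmas are proved in the Appendix.

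Two standard facts are used repeatedly. If $Y$ has full column rank, then

$$(YY')^+=Y(Y'Y)^{-2}Y'.\tag{1.5}$$

If $V\sim W_d(\Sigma,f)$ with $f\geqslant d$, and $\boldsymbol y\ne\boldsymbol0$ is independent of $V$, then (see [11])

$$\boldsymbol y'\Sigma^{-1}\boldsymbol y\big/\boldsymbol y'V^{-1}\boldsymbol y\sim\chi^2_{f-d+1},\quad\text{independently of }\boldsymbol y.\tag{1.6}$$

We write $\|\boldsymbol y\|$ for the Euclidean norm, $|\boldsymbol y|$ for the vector of absolute values, and $\phi,\Phi$ for the standard normal density and distribution function.

## 2. Classification with a pooled covariance matrix

In this section the distances are those of (1.2). The inequalities are derived in Section 2.1 and shown to be complete in Section 2.2. Section 2.3 shows that Das Gupta's monotonicity, unlike these inequalities, fails for $A=S^+$.

### 2.1. Inequalities for the errors of misclassification

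Since $S$ is independent of $\boldsymbol x_0$ and the sample means, we first condition on $S$. Then $A$ is a fixed matrix of some rank $r\geqslant1$. Write

$$\Sigma^{1/2}A\Sigma^{1/2}=\Gamma'\,\mathrm{diag}(a_1,\dots,a_r)\,\Gamma,\qquad\Gamma\Gamma'=I_r,\quad a_l>0,$$

and put $\boldsymbol z=\Gamma\Sigma^{-1/2}\boldsymbol x_0$ and $\boldsymbol\nu_j=\Gamma\Sigma^{-1/2}\boldsymbol\mu_j$. Note that $\boldsymbol\nu_i=\boldsymbol\nu_j$ if and only if $A(\boldsymbol\mu_i-\boldsymbol\mu_j)=\boldsymbol0$. When $\boldsymbol x_0\in\Pi_i$, we have $\boldsymbol z\sim N_r(\boldsymbol\nu_i,I_r)$ and

$$D_j=w_j\sum_{l=1}^ra_l\,(z_l-\nu_{jl}-N_j^{-1/2}u_{jl})^2,\tag{2.1}$$

where the $u_{jl}$ are iid $N(0,1)$ and independent of $\boldsymbol z$. We need only the following property of (2.1).

**(C)** *Given $\boldsymbol z$, the $D_j$ are independent, and $P\{D_j\leqslant d\mid\boldsymbol z\}=G_j(d,|\boldsymbol z-\boldsymbol\nu_j|)$ whichever group $\boldsymbol x_0$ comes from. The function $G_j(d,\boldsymbol y)$ is continuous and increases strictly from $0$ to $1$ as $d$ goes from $0$ to $\infty$. For $d>0$, it decreases strictly in each $y_l\geqslant0$.*

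To check the last assertion, condition on all terms of (2.1) except the $l$th. With positive probability they contribute less than $d$. It then suffices to note that, for $b>0$, the function $\Phi(b-y)-\Phi(-b-y)$ is even in $y$ and has derivative $\phi(b+y)-\phi(b-y)<0$ for $y>0$.

We now construct the coupling. Let $\pi_1,\dots,\pi_r$ be independent copies of the random rounding map of Lemma A.1, and set

$$\boldsymbol z^{(i)}=(\pi_1(\nu_{i1}),\dots,\pi_r(\nu_{ir}))',\qquad i=1,\dots,k.$$

By that lemma, $\boldsymbol z^{(i)}\sim N_r(\boldsymbol\nu_i,I_r)$ and, coordinate by coordinate,

$$|\boldsymbol z^{(j)}-\boldsymbol\nu_j|\leqslant|\boldsymbol z^{(i)}-\boldsymbol\nu_j|\qquad\text{for all }i,j.\tag{2.2}$$

Take $U_1,\dots,U_k$ iid uniform on $(0,1)$ and independent of the $\pi_l$. Define a $k\times k$ array $(R_{ij})$ by

$$G_j(R_{ij},|\boldsymbol z^{(i)}-\boldsymbol\nu_j|)=U_j.$$

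By (C), its $i$th row is distributed as $(D_1,\dots,D_k)$ when $\boldsymbol x_0\in\Pi_i$. In particular, with probability one no row contains a tie. By (C) and (2.2), each column has its minimum on the diagonal:

$$R_{jj}\leqslant R_{ij}\qquad\text{for all }i,j.\tag{2.3}$$

Let $F(i)$ be the position of the smallest entry in row $i$, so that $e_{ij}=P\{F(i)=j\}$. If $F(i)=j\ne i$, then

$$R_{jj}\leqslant R_{ij}<R_{ii}.$$

Hence, in any nonempty set $I\subseteq\{1,\dots,k\}$, an index $i$ with the smallest $R_{ii}$ is not mapped into $I\setminus\{i\}$. Taking expectations gives

$$\sum_{i\in I}\ \sum_{j\in I,\,j\ne i}e_{ij}\leqslant\#I-1.\tag{2.4}$$

For $I=\{1,\dots,k\}$ this is $t\geqslant1$. Indeed $t=E(K)$, where $K\geqslant1$ is the number of fixed points of $F$.

Next we determine when $t=1$. If all the $\boldsymbol\nu_j$ are equal, the rows of $(e_{ij})$ are equal and $t=1$. Suppose instead that $\boldsymbol\nu_1\ne\boldsymbol\nu_2$, say. By Lemma A.1, with positive probability (2.2) is strict in some coordinate for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$. Fix rounding maps for which this happens. Then $R_{21}>R_{11}$ and $R_{12}>R_{22}$ for all values of the $U_j$.

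Choose values of the $U_j$ for which $R_{11}=R_{22}=1$ and $R_{jj}=2$ for $j\geqslant3$. By (2.3), $R_{11}$ and $R_{22}$ are then strict minima of their rows. By continuity, this remains true on an open set of values of the $U_j$. Thus $P\{K\geqslant2\}>0$ and $t>1$.

The coupling also bounds $t$ from above in terms of the pairwise errors

$$e^*_{ij}=P\{D_j<D_i\mid\boldsymbol x_0\in\Pi_i\},\qquad i\neq j.$$

The event $B_{ij}=\{R_{ii}<R_{ij}\}$ has probability $1-e^*_{ij}$. By (2.3) and the absence of ties in a row, it occurs whenever $R_{ii}\leqslant R_{jj}$. So $P(B_{ij}\cup B_{ji})=1$, and therefore $P(B_{ij}\cap B_{ji})=1-e^*_{ij}-e^*_{ji}$. Both events occur if $i$ and $j$ are fixed points. Since $t(t-1)\leqslant E[K(K-1)]$ by Jensen's inequality,

$$t(t-1)\leqslant\sum_{i\ne j}(1-e^*_{ij}-e^*_{ji}),\tag{2.5}$$

the sum being over ordered pairs.

Finally we average over $S$. This preserves (2.4) by linearity and (2.5) by Jensen's inequality. We have proved the following theorem.

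**Theorem 2.1.** *Let the groups be normal with a common positive definite covariance matrix. For all $k$, $p$ and sample sizes, every pooled rule (1.2) satisfies (2.4) for each nonempty $I$, and satisfies (2.5). In particular,*

$$\frac1k\sum_{i=1}^ke_{ii}\geqslant\frac1k,$$

*with equality if and only if $A(\boldsymbol\mu_i-\boldsymbol\mu_j)=\boldsymbol0$ almost surely for all $i,j$.*

**Remark 2.1.** With positive probability, the leading eigenvector of $S$ is not orthogonal to a given nonzero vector. Hence the rules using $S^{-1}$, $S^+$ or a truncation of $S^+$ are strictly better than guessing unless all the means coincide. The number of retained eigenvalues may be chosen from $S$. Inequality (2.5) adds that if every pairwise comparison is close to a coin toss, then the average accuracy is close to $1/k$.

**Remark 2.2.** For fixed $A$, the theorem also holds for the nearest neighbour rule, in which $D_j=\min_s(\boldsymbol x_0-\boldsymbol x_{js})'A(\boldsymbol x_0-\boldsymbol x_{js})$. Here $1-G_j$ is the $N_j$th power of the corresponding function for one observation, so (C) holds. The proof does not cover a rule that keeps only the leading canonical variables, since its matrix $A$ depends on the sample means.

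### 2.2. Completeness of the inequalities

Let $\mathcal B_k$ be the set of $k\times k$ stochastic matrices satisfying all the inequalities (2.4). For a map $F$ of $\{1,\dots,k\}$ into itself, let $M_F$ be the matrix with ones in the positions $(i,F(i))$ and zeros elsewhere. Call $F$ *acyclic* if it has no cycle of length two or more.

A branching in a directed graph is a set of arcs with no cycle and with at most one arc entering each vertex. Edmonds [6] determined the convex hull of the incidence vectors of branchings. It consists of the nonnegative vectors whose sum is at most $1$ over the arcs entering any vertex, and at most $\#I-1$ over the arcs within any nonempty vertex set $I$. Attaching $e_{ij}$ to the arc from $j$ to $i$, we see that

$$\mathcal B_k=\mathrm{conv}\{M_F:F\text{ acyclic}\}.\tag{2.6}$$

We show that the Moore–Penrose rule comes arbitrarily close to each of these matrices.

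Fix an acyclic $F$. Lemma A.2 gives vectors $\boldsymbol\nu_j\in\mathbb R^k$ and numbers $c_j$ such that, for each $i$,

$$c_j+\|\boldsymbol\nu_i-\boldsymbol\nu_j\|^2\quad\text{has its unique minimum at }j=F(i).\tag{2.7}$$

This property survives small perturbations and the addition of a constant to all the $c_j$. We may therefore assume, after relabelling, that $c_1=0$ and that the other $c_j$ are positive rationals. It also survives replacing every $(\boldsymbol\nu_j,c_j)$ by $(s\boldsymbol\nu_j,s^2c_j)$, $s>0$. So we may assume that $c_j=1/N_j$ for $j\geqslant2$, with positive integers $N_j$.

Keep these sample sizes fixed and let $N_1\to\infty$. Take $p=n^3$, $\Sigma=I_p$, $\boldsymbol\mu_j=p^{1/2}(\boldsymbol\nu_j',\boldsymbol0')'$, $A=S^+$ and $w_j=1$. Write $nS=YY'$, where the $p\times n$ matrix $Y$ has iid $N(0,1)$ entries, and put $\boldsymbol y_j=\boldsymbol x_0-\bar{\boldsymbol x}_j$. Then

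$$E\,\mathrm{tr}(p^{-1}Y'Y-I_n)^2=\frac{n(n+1)}p\to0,\qquad\frac{\|Y'\boldsymbol y_j\|^2}{\|\boldsymbol y_j\|^2}\sim\chi_n^2.$$

Hence, by (1.5), when $\boldsymbol x_0\in\Pi_i$,

$$\frac p{n^2}D_j=(1+o_P(1))\frac{\|\boldsymbol y_j\|^2}p\to1+c_j+\|\boldsymbol\nu_i-\boldsymbol\nu_j\|^2$$

in probability. By (2.7), $(e_{ij})\to M_F$. Together with Theorem 2.1 and (2.6), this gives the next result.

**Theorem 2.2.** *Fix $k$. The closed convex hull of the matrices $(e_{ij})$ of pooled rules, over all dimensions, sample sizes, means and common covariance matrices, is $\mathcal B_k$. It is still $\mathcal B_k$ if we allow only $A=S^+$, $w_j=1$, $\Sigma=I_p$ and $p>n$.*

### 2.3. An example

One might hope to obtain Theorem 2.1 by showing, as in [4], that the accuracy increases as the means move apart. We show that for $A=S^+$, with two equal samples and equal weights, doubling $\boldsymbol\mu_1-\boldsymbol\mu_2$ can increase both errors.

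Let $N_1=N_2=N$, $c=(2N+1)^{-1/2}$ and $\boldsymbol\theta=(N/2)^{1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. Standardizing $\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2$ and $\boldsymbol x_0-(\bar{\boldsymbol x}_1+\bar{\boldsymbol x}_2)/2$ gives

$$e_{11}=e_{22}=P\{\boldsymbol u'S^+\boldsymbol v>0\},$$

where $\boldsymbol u\sim N_p(\boldsymbol\theta,\Sigma)$, $\boldsymbol v\sim N_p(c\boldsymbol\theta,\Sigma)$ and $S$ are independent. For $a,\rho>0$, take

$$\Sigma=\mathrm{diag}(p^4,1,\dots,1),\qquad\boldsymbol\theta=\rho\,(p^2,\beta p,0,\dots,0)',\qquad c\beta^2=a/n^2.$$

Write $nS=YY'$ with $Y'=(p^2\boldsymbol g,H')$, where $\boldsymbol g$ and $H$ have iid $N(0,1)$ entries. Let $\boldsymbol h'$ be the first row of $H$, and let $Q=I_n-\boldsymbol g\boldsymbol g'/\|\boldsymbol g\|^2$. As $p\to\infty$ with $N$ fixed, $H'H/p\to I_n$, so the Sherman–Morrison formula gives

$$p^4(Y'Y)^{-1}\boldsymbol g\to\boldsymbol g/\|\boldsymbol g\|^2,\qquad p(Y'Y)^{-1}\to Q.$$

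Also $Y'\boldsymbol u=p^4u_*\boldsymbol g+p\rho\beta\boldsymbol h+O_P(p^{1/2})$, where $u_*=u_1/p^2\sim N(\rho,1)$. The same holds for $\boldsymbol v$, with $c\rho$ in place of $\rho$. By (1.5),

$$\|\boldsymbol g\|^2\,\boldsymbol u'(YY')^+\boldsymbol v\to u_*v_*+a\rho^2\|\boldsymbol g\|^2\|Q\boldsymbol h\|^2/n^2.$$

Letting $N\to\infty$ next, we obtain $e_{11}\to\psi(\rho)=E\,\Phi(a\rho^2/|u_*|)$.

As $a\to0$, the regions $|u_*|<a\rho^2$ and $|u_*|>1$ contribute $O(a)$ to $\psi(\rho)-\frac12$. Between them we use $\Phi(x)=\frac12+\phi(0)x+O(x^3)$ and the fact that $u_*$ has density $\phi(\rho)+O(|u_*|)$. This gives

$$\psi(\rho)=\tfrac12+2\phi(0)\,\rho^2\phi(\rho)\,a\log(1/a)+O(a).$$

Since $16\phi(4)<4\phi(2)$, we have $\psi(4)<\psi(2)$ for small $a$. Fixing such an $a$, then a large $N$, and then a large $p$ gives the example.

## 3. Classification with separate covariance matrices

We turn to the rule (1.3). In Sections 3.1 and 3.2 the groups still share the covariance matrix $\Sigma$. For $N\geqslant2$, let $t^*(N,p)$ be the infimum of $t$ over all $k$, all means and all $\Sigma$, when every sample has size $N$. Put $m=N-1$. When the sample sizes are equal, we drop the common weight from (1.3).

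### 3.1. Lower bounds

Suppose first that every $N_j>p$. By (1.6), $D_j$ has the form (2.1) with $r=p$ and $a_l=1$, multiplied by an independent factor $(N_j-1)/\chi^2_{N_j-p}$. These factors are independent of one another, and averaging over them preserves (C). So (2.4) and (2.5) hold, and $t=1$ only when all the means coincide.

Suppose now that all samples have size $N\leqslant p$. Let

$$D^0=(\bar{\boldsymbol x}_1-\boldsymbol\mu_1)'S_1^+(\bar{\boldsymbol x}_1-\boldsymbol\mu_1),\qquad\bar G(d)=P\{D^0>d\}.$$

The monotonicity in (C), applied conditionally on $S_j$, gives $P\{D_j>d\mid\boldsymbol x_0\}\geqslant\bar G(d)$. The $D_j$ are independent given $\boldsymbol x_0$, and $D_i$ is distributed as $(N+1)D^0$ when $\boldsymbol x_0\in\Pi_i$. Thus

$$e_{ii}\geqslant E\big[\bar G((N+1)D^0)^{k-1}\big].$$

Given $S_1$, the variable $D^0$ is a quadratic form in $m$ standard normal variables. The density of $N_m(\boldsymbol0,(N+1)I_m)$ is at least $(N+1)^{-m/2}$ times that of $N_m(\boldsymbol0,I_m)$. As $\bar G(D^0)$ is uniform on $(0,1)$, it follows that

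$$e_{ii}\geqslant(N+1)^{-m/2}E\big[\bar G(D^0)^{k-1}\big]=(N+1)^{-m/2}/k.\tag{3.1}$$

### 3.2. Accuracy below chance with a common covariance matrix

Let $2\leqslant N\leqslant p$ and $k=2q$. For $s,\varepsilon>0$, take

$$\Sigma=\mathrm{diag}(I_m,\varepsilon^2I_{p-m}),\qquad\boldsymbol\mu_j=(0,\dots,0,s_j/\varepsilon)',$$

where $s_j=0$ for $j\leqslant q$ and $s_j=s$ for $j>q$. By symmetry,

$$t=2P\Big\{\min_{j\leqslant q}D_j<\min_{j>q}D_j\ \Big|\ \boldsymbol x_0\in\Pi_1\Big\}.\tag{3.2}$$

We evaluate this as $\varepsilon\to0$ and then $q\to\infty$.

Write $mS_j=Y_jY_j'$ with $Y_j'=(Z_j',\varepsilon H_j')$, where $Z_j:m\times m$ and $H_j:(p-m)\times m$ have iid $N(0,1)$ entries. Let $\boldsymbol h_j'$ be the last row of $H_j$. Let $\boldsymbol z$ and $N^{-1/2}\boldsymbol u_j$ consist of the first $m$ coordinates of $\boldsymbol x_0$ and $\bar{\boldsymbol x}_j$, respectively. By (1.5), as $\varepsilon\to0$,

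$$D_j/m\to\|\boldsymbol\xi_j\|^2,\qquad\boldsymbol\xi_j=Z_j^{-1}\big(\boldsymbol z-N^{-1/2}\boldsymbol u_j-s_j(Z_j')^{-1}\boldsymbol h_j\big).$$

Let $\phi_v$ denote the density of $N_m(\boldsymbol0,vI_m)$. Given $\boldsymbol z$, the $\boldsymbol\xi_j$ are independent with densities $f_{s_j}$, where

$$f_s(\boldsymbol x)=E\big[\,|\det Z|\ \phi_{1/N}(\boldsymbol z-s(Z')^{-1}\boldsymbol h-Z\boldsymbol x)\,\big|\,\boldsymbol z\big]$$

and $(Z,\boldsymbol h)$ is distributed as $(Z_1,\boldsymbol h_1)$. In particular the limits have no ties, so we may pass to the limit in (3.2).

Each $f_s$ is positive, and it is continuous by dominated convergence. If $\omega_m$ is the volume of the unit ball, then

$$qP\{q\,\omega_m\|\boldsymbol\xi_j\|^m\leqslant x\mid\boldsymbol z\}\to xf_{s_j}(\boldsymbol0)\qquad(q\to\infty).$$

So, given $\boldsymbol z$, the minima of $q\,\omega_m\|\boldsymbol\xi_j\|^m$ over $j\leqslant q$ and over $j>q$ converge in distribution to independent exponential variables with rates $f_0(\boldsymbol0)$ and $f_s(\boldsymbol0)$. By bounded convergence,

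$$\lim_{q\to\infty}\lim_{\varepsilon\to0}t=E\Big[\frac2{1+\Lambda(\boldsymbol z)}\Big],\qquad\Lambda(\boldsymbol z)=\frac{f_s(\boldsymbol0)}{f_0(\boldsymbol0)},\qquad\boldsymbol z\sim N_m(\boldsymbol0,I_m).\tag{3.3}$$

To compute $\Lambda$, reweight the distribution of $Z$ by $|\det Z|/E|\det Z|$. From the Wishart density, $Z'Z$ is then $W_m(I_m,m+1)$. The distribution of $Z$ is still invariant under left multiplication by orthogonal matrices, so $(Z')^{-1}\boldsymbol h$ is spherically distributed. By (1.6), its squared length is $\|\boldsymbol h\|^2/W$, where $W\sim\chi_2^2$ is independent of $\boldsymbol h$. It is therefore distributed as $W^{-1/2}\boldsymbol h$. Putting $b=Ns^2/2$ and $T=2b/W$, we get

$$\Lambda(\boldsymbol z)=\frac{E_T\,\phi_{(1+T)/N}(\boldsymbol z)}{\phi_{1/N}(\boldsymbol z)}=E_T\Big[(1+T)^{-m/2}\exp\Big\{\frac{N\|\boldsymbol z\|^2T}{2(1+T)}\Big\}\Big].\tag{3.4}$$

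Lemma A.3 bounds the limit (3.3) for small $b$ and for $b=1$. With Section 3.1, it yields the following theorem.

**Theorem 3.1.** *Consider the separate rule (1.3) for normal groups with a common covariance matrix and a common sample size $N\geqslant2$. If $N>p$, then $t^*(N,p)=1$. If $N\leqslant p$, then $t^*(N,p)<1$ and*

$$\Big(\frac1{N+1}\Big)^{(N-1)/2}\leqslant t^*(N,p)\leqslant7N\Big(\frac4{N+2}\Big)^{(N-1)/2}.\tag{3.5}$$

**Remark 3.1.** For $N=22$, the infimum is $1$ when $p=21$ and is below $2\times10^{-6}$ when $p=22$. By (3.2), the observation is then almost always assigned to a group with the other mean, although the Mahalanobis distance $s/\varepsilon^2$ between the two means is arbitrarily large. By continuity, all $k$ means can be made distinct. The construction uses many groups and an ill-conditioned $\Sigma$; we have not determined the worst case for a given $k$.

### 3.3. Unequal population covariances

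When the covariances differ, two groups already suffice for $t<1$. Let $F$ be any map of $\{1,\dots,k\}$ into itself, and let every sample have size $N$. Take $p=km$ and split the coordinates into $k$ blocks of length $m$. Let $P_j$ be the projection on block $j$ and $\boldsymbol v_j$ a unit vector in that block. Give $\Pi_i$ the parameters

$$\Sigma_i=P_i+\varepsilon^2(I_p-P_i),\qquad\boldsymbol\mu_i=N\sum_{j\notin\{i,F(i)\}}\boldsymbol v_j.$$

Let $\boldsymbol x_0\in\Pi_i$ and $\varepsilon\to0$. By (1.5) and (1.6), the $D_j/m$ converge jointly to $\|\boldsymbol y_j\|^2/W_j$. Here the $W_j\sim\chi_1^2$ and the $m$-vectors $\boldsymbol y_j$ are all independent, and $\boldsymbol y_j$ is the limit of block $j$ of $\boldsymbol x_0-\bar{\boldsymbol x}_j$. Thus

$$\boldsymbol y_j\sim\begin{cases}N_m(\boldsymbol0,N^{-1}I_m),&j=F(i)\ne i,\\ N_m(\boldsymbol0,(1+N^{-1})I_m),&j=i,\\ N_m(N\boldsymbol v_j,N^{-1}I_m),&\text{otherwise.}\end{cases}$$

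As $N\to\infty$, $\|\boldsymbol y_j\|^2$ is asymptotic in probability to $1$, $N$ and $N^2$ in the three cases. Hence $F(i)$ is chosen with probability tending to one.

If $k=2$ and $F$ interchanges the groups, both means are zero. For fixed $N$, each error then tends, as $\varepsilon\to0$, to $P\{Q_2<(N+1)Q_1\}>\frac12$, where $Q_1,Q_2$ are independent copies of a ratio $\chi_m^2/\chi_1^2$ of independent variables. We conclude as follows.

**Theorem 3.2.** *Consider the separate rule with a common sample size $N$, $p=k(N-1)$, and normal groups whose covariance matrices may differ. For each $k$ and every map $F$, the matrix $M_F$ is a limit of matrices $(e_{ij})$ as $N\to\infty$. For $k=2$ and every $N\geqslant2$, there are parameters at which both errors exceed $\frac12$.*

## Appendix

The first lemma is the normal case of the construction in [13], together with the nearest point property that we need.

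**Lemma A.1.** *Let $L>0$ with $L^2\sim\chi_3^2$, and let $U$ be uniform on $(0,1)$ and independent of $L$. For real $\nu$, let $\pi(\nu)$ be the point of the lattice $\{2L(j+U):j\in\mathbb Z\}$ nearest to $\nu$. For any fixed $\nu$ and $\tilde\nu$,*

(a) $\pi(\nu)\sim N(\nu,1)$;

(b) $|\pi(\nu)-\nu|\leqslant|\pi(\tilde\nu)-\nu|$, *and the inequality is almost surely strict on the event* $\{2L<|\nu-\tilde\nu|\}$.

**Proof.** Given $L$, the nearest point is almost surely unique, and $\pi(\nu)-\nu$ is uniform on $(-L,L)$. The density of $L$ is $2s^2\phi(s)$, $s>0$. So the density of $\pi(\nu)-\nu$ at $y$ is $\int_{|y|}^\infty s\phi(s)\,ds=\phi(y)$, which gives (a). The inequality in (b) holds because $\pi(\tilde\nu)$ is a lattice point. If $2L<|\nu-\tilde\nu|$, then $\pi(\tilde\nu)\ne\pi(\nu)$, and strictness follows from uniqueness. $\square$

**Lemma A.2.** *For every acyclic map $F$ there are $\boldsymbol\nu_1,\dots,\boldsymbol\nu_k\in\mathbb R^k$ and real numbers $c_1,\dots,c_k$ satisfying (2.7).*

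**Proof.** Relabel so that $F(i)\leqslant i$ for all $i$. Say that $j$ *wins* at a point $\boldsymbol y$ if it is the unique minimizer of $c_j+\|\boldsymbol y-\boldsymbol\nu_j\|^2$ among the indices constructed so far. We construct the first $h$ points in $\mathbb R^h$ so that $F(i)$ wins at $\boldsymbol\nu_i$ for each $i\leqslant h$, and each $j\leqslant h$ wins at some point $\boldsymbol y_j$. For $h=1$ any choice will do.

To pass from $h-1$ to $h$, append a zero coordinate to all the old points $\boldsymbol\nu_j$ and $\boldsymbol y_j$. Let $\boldsymbol e$ be the new coordinate vector. Moving along $\boldsymbol e$ does not affect comparisons between old indices.

If $F(h)<h$, put $\boldsymbol\nu_h=\boldsymbol y_{F(h)}+\boldsymbol e$. Take $c_h$ so large that the winners at the old points are unchanged and $F(h)$ wins at $\boldsymbol\nu_h$. At the point $s\boldsymbol e$, the score of $h$ minus that of any old index is $-2s$ plus a constant. So $h$ wins there for large $s$.

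If $F(h)=h$, put $c_h=0$ and $\boldsymbol\nu_h=s\boldsymbol e$. For large $s$, the index $h$ wins at $\boldsymbol\nu_h$ and the winners at the old points are unchanged. $\square$

**Lemma A.3.** *Let $N\geqslant2$ and $m=N-1$. Let $\tau(b)$ be the expectation in (3.3), with $\Lambda$ given by (3.4). Then*

(a) $\tau(b)<1$ *for all sufficiently small* $b>0$;

(b) $\tau(1)\leqslant7N\{4/(N+2)\}^{m/2}$.

**Proof.** We have $P\{T>x\}=1-e^{-b/x}\leqslant\min(1,b/x)$. For $b<1$ it follows that $E\min(T,1)\leqslant b+b\log(1/b)$, and hence

$$\Lambda\geqslant E(1+T)^{-m/2}\geqslant1-\gamma,\qquad\gamma=mb\{1+\log(1/b)\}.$$

Take $b$ so small that $\gamma\leqslant1$. Then $2/(1+\Lambda)\leqslant1+\gamma$ everywhere, while $2/(1+\Lambda)\leqslant\frac12$ when $\Lambda\geqslant3$. Thus

$$\tau(b)\leqslant1+\gamma-\tfrac12P\{\Lambda\geqslant3\}.$$

Now $P\{3\leqslant T\leqslant4\}=e^{-b/4}-e^{-b/3}\geqslant b/24$. Restricting (3.4) to this event and using $N\geqslant2$, we get

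$$\Lambda\geqslant(b/24)\,5^{-m/2}\exp(3z_1^2/4).$$

Therefore, as $b\to0$,

$$P\{\Lambda\geqslant3\}\geqslant P\Big\{z_1^2\geqslant\tfrac43\log(72\cdot5^{m/2}/b)\Big\}=b^{2/3+o(1)}.$$

This is of larger order than $\gamma$, and (a) follows.

For $b=1$, since $W/2$ is standard exponential,

$$P\{1\leqslant T\leqslant1+1/m\}=P\{1-1/N\leqslant W/2\leqslant1\}\geqslant1/(eN).$$

On this event, $T/(1+T)\geqslant\frac12$ and $(1+T)^{m/2}\leqslant2^{m/2}e^{1/4}$. So

$$\Lambda\geqslant e^{-5/4}N^{-1}2^{-m/2}\exp(N\|\boldsymbol z\|^2/4).$$

Using $E\exp(-N\|\boldsymbol z\|^2/4)=(1+N/2)^{-m/2}$, we obtain

$$\tau(1)\leqslant2E(\Lambda^{-1})\leqslant2e^{5/4}N\{4/(N+2)\}^{m/2}.$$

As $2e^{5/4}<7$, (b) follows. $\square$
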